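# Latent Persistence Diagrams under Limited Independence: Identifiability Thresholds and Minimax Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

In the template–thinning–perturbation model, a persistence diagram is an incomplete and noisy copy of a latent template. Existing power guarantees allow arbitrary dependence among features but require an additive embedding to retain a positive margin. We determine what any procedure can achieve without that requirement.

Templates have at most $n$ features, unknown prevalences in a fixed interval $[p_*,1-p_*]$, and displacements of at most $\sigma$. At most $M$ features lie in any square of side $\sigma$, the frame has room for $n$ features, and the features are $r$-wise independent. The smallest $r$ that identifies templates at bottleneck resolution $4\sigma$ is of order $\min\{M,\log n\}$. For $M\ge C\log n$ it equals $\kappa+O(1)$, where $\kappa=\log n/\operatorname{arcosh}\{1/(1-2p_*)\}$. For $r\ge\kappa+C$, the minimax two-sample complexity is
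$$(1+M/\log n)^{\max\{\kappa,\,2\kappa-r/2\}},$$
up to a factor polynomial in $n$. It is therefore polynomial exactly when $M=O(\log n)$. The lower bounds divide one additional feature into fractions and conceal them along a chain of sites.

## 1 Introduction

A population of persistence diagrams can be described by a latent template. Each template feature appears in an observed diagram with some probability, called its prevalence, and is displaced by noise. The observed features carry no labels. We study whether two samples of diagrams reveal that their templates are far apart in bottleneck distance.

Bagchi, Majhi, Mitra and Virk (2026a) introduced this model for inference with additive landmark embeddings. When prevalence varies across features, their Theorem 3.1(ii) bounds the distance between mean embeddings from below by
$$\big[\eta_{P,Q}\,\rho_-(s;\nu)-\mathcal E_{\rm het}(P,Q)\big]_+ .$$
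Here $\rho_-$ is a lower-distortion certificate for the templates, $\eta_{P,Q}$ measures the conditioning of their responses, and $\mathcal E_{\rm het}$ is a perturbation penalty. The bound holds under arbitrary dependence within a diagram. Their minimax theorem concerns classes on which this margin is uniformly positive. They suggest covariance-based or distributional procedures for differences that cancel in the mean, and note that a geometric interpretation would need further assumptions.

We quantify how far such procedures can go. We keep their prevalence range $[p_*,1-p_*]$, use bounded perturbations, and drop every condition that refers to an embedding. Three quantities then govern the problem: the number $n$ of features, the number $M$ of features that can share a square at the noise scale, and the order $r$ of independence among features. Put
$$\gamma=\operatorname{arcosh}\frac1{1-2p_*},\qquad \kappa=\frac{\log n}{\gamma}.$$
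Suppose that $M\ge C\log n$ and that the scale conditions (2.1) hold. The number $m^*$ of diagrams needed in each group satisfies
$$
m^*=\begin{cases}
\infty, & r\le\kappa-C,\\[2pt]
n^{O(1)}\,(M/\log n)^{2\kappa-r/2}, & \kappa+C\le r\le 2\kappa,\\[2pt]
n^{O(1)}\,(M/\log n)^{\kappa}, & r\ge\max\{2\kappa,\kappa+C\}.
\end{cases}
$$
In the first regime, separated templates can generate the same diagram law. In the second, templates are identifiable but dependence raises the cost. In the third, full independence saves at most a polynomial factor.

The base of the rate depends on local crowding, whereas its exponent depends on the size of the whole template. A template with only $M$ features is identified by independence of order $\log M$. When such clusters form a long enough chain, independence of order $M$ becomes necessary, although no neighborhood is more crowded than before.

**Related work.** Han, Kim and Kim (2026) obtain minimax two-sample rates for persistence intensities. Bagchi et al. (2026b) give simultaneous intervals for local mean contrasts, and Bagchi et al. (2026c) give lower-distortion bounds for mean measures. These results concern first moments, which coincide in our hard pairs.

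Several of our tools come from elsewhere. The counting polynomial in Appendix A is the Chebyshev polynomial used for support-size estimation by Wu and Yang (2019). Diakonikolas, Kane and Stewart (2015, Proposition 14) use Chebyshev roots to match moments of two Poisson binomial laws with equally many trials, and deduce a lower bound for estimating their success probabilities. The principle that matching moments makes such laws close is developed by Daskalakis and Papadimitriou (2015). Benjamini, Gurel-Gurevich and Peled (2012) and Peled, Yadin and Yehudayoff (2011) study $r$-wise independent bits through the moment problem, including the probability of extreme counts. The root-location argument in Lemma B.1 is classical in the theory of Bernstein–Szegő polynomials, and Lemma B.2 is a saddle-point estimate.

Our contribution is the dependence of identifiability and sample complexity on $r$ and $M$. It rests on localizing a bottleneck obstruction and on transporting fractional features through dependent backgrounds.

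**Organization of the paper.** Section 2 defines the model, and Section 3 states the main results. Section 4 gives the two propositions behind them. Section 5 discusses their scope. The appendices contain all proofs.

## 2 Template Populations with Limited Independence

### 2.1 Diagrams and populations

Let $\mathbb H_L=\{(b,d)\in[0,L]^2:b<d\}$ and $\delta(b,d)=(d-b)/2$. A diagram is a finite multiset in $\mathbb H_L$, and $N_X(A)$ denotes the number of points of a diagram $X$ in $A$. In a partial matching of two diagrams, a matched pair costs $\|x-y\|_\infty$ and an unmatched point costs $\delta(x)$. The bottleneck distance $d_B$ minimizes the largest cost. Between single points it is
$$d_0(x,y)=\min\{\|x-y\|_\infty,\ \max\{\delta(x),\delta(y)\}\}.$$

Fix $p_*\in(0,1/2)$.

**Definition 2.1 (Population class).** A population in $\mathfrak M_r$ consists of a template $D^\star=\{x_j\}$ with at most $n$ points and random marks $\xi_j\in\mathbb H_L\cup\{\varnothing\}$ with the following properties.

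1. *Prevalence.* Each $\Pr(\xi_j\ne\varnothing)$ lies in $[p_*,1-p_*]$.
2. *Perturbation.* If $\xi_j\ne\varnothing$, then $d_0(\xi_j,x_j)\le\sigma$.
3. *Crowding.* Every closed axis-parallel square of side $\sigma$ contains at most $M$ template points, counted with multiplicity.
4. *Independence.* Every collection of at most $r$ marks is independent.

The observed diagram is the multiset of marks other than $\varnothing$. We use $P$ for both a population and its diagram law, and $D_P^\star$ for its template. The statement $P=Q$ refers to the laws.

The case $r=1$ allows arbitrary dependence, and $r\ge n$ is full independence. Taking $M=n$ removes the crowding restriction. Bounded perturbations are the variant in Appendix A.6 of Bagchi et al. (2026a). They satisfy that paper's sub-Gaussian assumption with scale $\sigma/\sqrt{2\log A_0}$.

### 2.2 The testing problem

Throughout, $n\ge2$ and
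$$0<4\sigma\le\tau\le L/4,\qquad 1\le M\le n\le M(L/\sigma)^2. \tag{2.1}$$
Up to a constant, the last inequality says that the frame can hold $n$ features.

We observe independent i.i.d. samples of $m$ diagrams from each of $P,Q\in\mathfrak M_r$ and test
$$H_0:P=Q\qquad\text{against}\qquad H_1:d_B(D_P^\star,D_Q^\star)\ge\tau .$$
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $m^*(n,M,r)$ be the smallest $m$ for which some test has uniform level $\alpha$ and uniform power $1-\beta$, with $m^*=\infty$ if there is none. The test may use the class parameters and the complete diagrams. Write
$$\Lambda=1+\frac M{\log n},\qquad e(r)=\max\Big\{\kappa,\ 2\kappa-\frac r2\Big\}.$$

Positive constants $c,C$ depend only on $p_*,\alpha,\beta$ and may change between occurrences. The constant $C_0=C_0(p_*)$ is fixed and sufficiently large. For discrete laws, $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

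## 3 Identifiability and Minimax Bounds

### 3.1 The independence threshold

**Theorem 3.1 (Identifiability threshold).** Assume (2.1).

(i) If $r\le\min\{\kappa-C_0,\ M/C_0\}$, there are $P,Q\in\mathfrak M_r$ with the same diagram law and $d_B(D_P^\star,D_Q^\star)\ge L/4$. In particular, $m^*(n,M,r)=\infty$.

(ii) If $r\ge\min\{\kappa+C_0,\ 36M\}$, any $P,Q\in\mathfrak M_r$ with the same diagram law satisfy $d_B(D_P^\star,D_Q^\star)<4\sigma$.

The critical order is therefore comparable to $\min\{M,\log n\}$. It is $\kappa+O(1)$ when $M\ge C_0\kappa$. For $n=M$ it is $\gamma^{-1}\log M+O(1)$, while for $n\ge e^M$ it is comparable to $M$.

### 3.2 Sample complexity above the threshold

**Theorem 3.2 (Minimax sample complexity).** Assume (2.1) and $r\ge\min\{\kappa+C_0,36M\}$. Then
$$n^{-C}\Lambda^{e(r)}\le m^*(n,M,r)\le n^{C}\Lambda^{e(r)}.$$
With a sample of the size on the right from one population in $\mathfrak M_r$, there is also an estimator $\widehat D$ such that $d_B(\widehat D,D^\star)<4\sigma$ with probability at least $1-\alpha$.

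We have $\kappa\le e(r)\le2\kappa$ and $\Lambda^\kappa=n^{(\log\Lambda)/\gamma}$. In this range of $r$, polynomially many diagrams therefore suffice exactly when $M=O(\log n)$. Independent features with $M\asymp\log^2n$ already require $n^{(1+o(1))(\log\log n)/\gamma}$ diagrams.

For another example, let $M\asymp n^a$ and $r\sim\lambda\kappa$, with $0<a\le1$ and $\lambda>0$ fixed. If $\lambda<1$, then $m^*=\infty$ for large $n$. If $\lambda>1$, then
$$\log m^*\sim \frac a\gamma\,\max\Big\{1,\,2-\frac\lambda2\Big\}\log^2n .$$

### 3.3 Higher moments of additive embeddings

An additive embedding has the form $\Phi(X)=\sum_{x\in X}\varphi(x)$, with values in a Hilbert space.

**Corollary 3.1 (Required moment order).** Assume (2.1) and fully independent features.

(i) For each integer $1\le k\le\min\{\kappa-C_0,M/C_0\}$, there are populations with template distance at least $L/4$ such that
$$\mathbb E_P\,\Phi(X)^{\otimes l}=\mathbb E_Q\,\Phi(X)^{\otimes l}$$
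for every additive embedding $\Phi$ and every $l\le k$.

(ii) For the vector of cell counts defined in Section 4.1, any two populations with template distance at least $4\sigma$ differ in a moment of order at most $\min\{\kappa+C_0,36M\}$.

Thus covariances, or moments of any fixed order, cannot replace the margin condition uniformly in $n$ and $M$.

## 4 Local Certificates and Hard Populations

### 4.1 A certificate from four neighboring cells

Partition the plane into half-open grid squares of side $2\sigma$. A *cell* is the intersection of one square with $\Omega=\{x\in\mathbb H_L:\delta(x)>\sigma\}$. A *window* is an $i\times j$ rectangle of cells with $i,j\in\{1,2\}$. A *local set* is a union of cells from one window.

**Proposition 4.1 (Local certificate).** Let $r\ge\min\{\kappa+C_0,36M\}$, and let $P,Q\in\mathfrak M_r$ have template distance at least $4\sigma$. There is a local set $A$ such that the laws $P_A,Q_A$ of $N_X(A)$ satisfy
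$$H^2(P_A,Q_A)\ge n^{-C}\Lambda^{-e(r)}.$$
These laws also differ in a moment of order at most $\min\{\kappa+C_0,36M\}$.

The obstruction to matching two templates may extend across the frame. The proposition detects it in at most four cells, where only $O(M)$ features contribute variance. Appendix A gives the proof.

### 4.2 A chain that conceals one feature

**Proposition 4.2 (Hard populations).** Assume (2.1), and let $k$ be an integer with $1\le k\le\min\{\kappa-C_0,M/C_0\}$. For each $r\ge1$ there are $P,Q\in\mathfrak M_r$ with template distance at least $L/4$ such that $P=Q$ if $r\le k$, and
$$H^2(P,Q)\le n^C\,(k/M)^{\max\{k,\,2k-r/2\}}\qquad\text{if }r>k .$$
There is also a fully independent pair with the same templates, supported on finitely many sites, whose site counts have equal joint moments through order $k$.

The construction has three steps. Changing prevalences at one site imitates a small fraction of a feature through order $k$. Changing perturbation laws passes that fraction to the next site, until the fractions sum to one. Finally, a dependent background in each population absorbs the features that distinguish the other. Appendix B gives the proof.

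## 5 Discussion

Our hard pairs have equal mean embeddings, so they lie outside the positive-margin classes of Bagchi et al. (2026a) and do not contradict their theorems. They show what removing those restrictions costs. Arbitrary dependence must be given up, and polynomial sample size requires crowding of at most logarithmic order. These limits apply to every test, including those based on nonadditive or learned embeddings.

The threshold is located up to an additive constant only when $M\ge C_0\kappa$, and up to a constant factor otherwise. Theorem 3.2 leaves a polynomial factor undetermined, so it does not give the polynomial degree when $M=O(\log n)$. The upper bounds use bounded perturbations, and $p_*$ is fixed throughout. The hard pairs are laws on diagram space, and we do not derive them from a particular filtration model.

# Appendix: Technical Details

## A Proof of the Local Certificate

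In this appendix, $k=\lceil\gamma^{-1}\log(8n)\rceil+1$. Thus $2\le k\le\kappa+C_0$, and factors $C^k$ are polynomial in $n$. Put
$$\lambda_j^P(A)=\Pr\nolimits_P(\xi_j\in A),\qquad s_l^P(A)=\sum_j\lambda_j^P(A)^l .$$

If $x$ or $y$ lies in $\Omega$, then $d_0(x,y)\le\sigma$ implies $\|x-y\|_\infty\le\sigma$. Hence the restriction of each $\lambda_j^P$ to $\Omega$ is carried by one $2\times2$ window. It charges at most $25$ windows and $135$ local sets. The template points of the features that charge a given local set lie in a square of side $6\sigma$, so there are at most $36M$ of them.

### A.1 Localizing a matching obstruction

**Lemma A.1 (Local power-sum contrast).** If $d_B(D_P^\star,D_Q^\star)\ge4\sigma$, then $|s_l^P(A)-s_l^Q(A)|\ge n^{-C}$ for some local set $A$ and some $1\le l\le k$.

*Proof.* Join points of the two templates when their $\ell_\infty$ distance is less than $4\sigma$. No matching covers all points with $\delta\ge4\sigma$. The Mendelsohn–Dulmage theorem states that if a set on each side of a bipartite graph can be covered by a matching, then one matching covers both sets. By Hall's theorem, after possibly exchanging $P$ and $Q$, there is a set $S$ of $P$-features with $\delta\ge4\sigma$ that has at most $|S|-1$ neighbors.

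Let $B$ be the union of the cells containing a point within $\ell_\infty$ distance $\sigma$ of $S$. For $j\in S$ we have $\lambda_j^P(B)\ge p_*$. A $Q$-feature that charges $B$ is at distance less than $\sigma+2\sigma+\sigma$ from $S$. At most $|S|-1$ features of $Q$ therefore charge $B$.

Let $T_k$ be the Chebyshev polynomial, and set
$$f(p)=1-\frac{T_k\{(1-2p)/(1-2p_*)\}}{\cosh(k\gamma)} .$$
Then $f(0)=0$ and $0\le f\le1$ on $[0,p_*]$. Also $|f-1|\le1/(4n)$ on $[p_*,1-p_*]$. Consequently,
$$\sum_jf(\lambda_j^P(B))-\sum_jf(\lambda_j^Q(B))\ge\tfrac12. \tag{A.1}$$

Suppose a measure $\lambda$ is carried by two consecutive columns of cells, and $F$ is any function of measures with $F(0)=0$. Cancellation gives
$$F(\lambda)=\sum_{\text{double columns }E}F(\lambda|_E)-\sum_{\text{single columns }E}F(\lambda|_E).$$
Apply this identity to columns and then to rows. Giving an $i\times j$ window the sign $(-1)^{i+j}$, we obtain for every feature
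$$f(\lambda(B))=\sum_{\text{windows }E}\operatorname{sign}(E)\,f(\lambda(B\cap E)).$$
At most $50n$ windows contribute to (A.1). For one local set $A=B\cap E$, the two sums of $f(\lambda_j(A))$ therefore differ by at least $1/(100n)$. The coefficients of $f$ have absolute sum at most $C^k$, and its constant term is zero. The claim follows. ∎

### A.2 From power sums to Hellinger distance

**Lemma A.2 (Separation of dependent counts).** Let $2\le k\le M'$, and let $r'$ be even with $2\le r'\le2k$. Let $Y$ and $Y'$ each be a sum of $M'$ Bernoulli variables that are $\max\{k,r'\}$-wise independent. Let $s_l,s_l'$ be the power sums of their success probabilities. If $|s_l-s_l'|\ge\eta$ for some $l\le k$ and $0<\eta\le1$, then
$$H^2(Y,Y')\ge C^{-k}\eta^2(k/M')^{2k-r'/2}.$$

*Proof.* For any function $\psi$, the Cauchy–Schwarz inequality gives
$$\{\mathbb E\psi(Y)-\mathbb E\psi(Y')\}^2\le2H^2(Y,Y')\{\mathbb E\psi(Y)^2+\mathbb E\psi(Y')^2\}. \tag{A.2}$$
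If $|s_1-s_1'|>\sqrt{kM'}$, taking $\psi(y)=y-(s_1+s_1')/2$ yields $H^2\ge1/2$. Assume otherwise. Put $\rho=\frac12\sqrt{k/M'}$ and
$$\psi_j(y)=\rho^j\,[w^j]\,(1+w)^ye^{-s_1w},\qquad t(y)=\frac{|y-s_1|}{\sqrt{kM'}},$$
where $[w^j]$ extracts a coefficient, $j\le k$ and $0\le y\le M'$.

For $|w|\le1/2$, the generating function has modulus at most $\exp(|y-s_1||w|+M'|w|^2)$. Cauchy's estimate on $|w|=\rho/(1+t(y))$ gives $|\psi_j(y)|\le e^k(1+t(y))^k$.

The centered moments of order $r'$ are those of independent sums, so they are at most $(Cr'M')^{r'/2}$. Thus $\mathbb E(1+t)^{r'}\le C^k$ under both laws. Since $t\le\sqrt{M'/k}$,
$$\mathbb E\psi_j(Y)^2+\mathbb E\psi_j(Y')^2\le C^k(M'/k)^{k-r'/2}. \tag{A.3}$$

Now work with power series modulo $w^{k+1}$, under the submultiplicative norm $\|F\|=\sum_{j\le k}\rho^j\,|[w^j]F|$. Let $p_i$ be the success probabilities for $Y$. By $k$-wise independence,
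$$F:=e^{-s_1w}\,\mathbb E(1+w)^Y=e^{-s_1w}\prod_i(1+p_iw).$$
Define $F'$ from $Y'$ with the same factor $e^{-s_1w}$. We have $\|\log F\|\le M'\rho^2\le k$, and hence $\|F^{-1}\|\le e^k$. We also have $\|\log(F'/F)\|\ge\eta\rho^k/k$.

Since $\|\log(1+E)\|\le2\|E\|$ when $\|E\|\le1/2$, it follows that $\|F'/F-1\|\ge\eta\rho^k/(2k)$. Therefore $\|F'-F\|\ge e^{-k}\eta\rho^k/(2k)$. For some $j$,
$$|\mathbb E\psi_j(Y)-\mathbb E\psi_j(Y')|\ge C^{-k}\eta\,(k/M')^{k/2}.$$
Combine this with (A.2) and (A.3). ∎

### A.3 Proof of Proposition 4.1

Take $A$ from Lemma A.1 and $M'=\max\{36M,k\}$, padding the counts with zero variables. If $r\ge36M$, the indicators contributing to $A$ are fully independent, and we take $r'=2k$. Otherwise $r\ge k$, and we take $r'=2\lfloor\min\{r,2k\}/2\rfloor$. In both cases $2k-r'/2\le e(r)+C$. Since $M'/k\le C\Lambda$ and $\Lambda\le Cn$, Lemma A.2 gives the Hellinger bound.

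Let $l$ be the first order at which the power sums on $A$ differ. Then $l\le k$. Also $l\le36M$, because the first $36M$ power sums determine a multiset of $36M$ numbers. Hence $l\le r$, and $\mathbb E\binom{N_X(A)}l$ is the $l$th elementary symmetric polynomial of the success probabilities. Newton's identities show that it differs under $P$ and $Q$. ∎

## B Construction of the Hard Populations

In this appendix, features appear only at finitely many sites. A diagram is then a vector of counts. We identify a finitely supported signed measure on count vectors with its generating polynomial in variables $z_i=1+w_i$. For a probability law, this is its probability generating function (pgf).

Independent superposition multiplies pgfs, and multiplication by a common pgf does not increase $H$. We write $F\equiv_kG$ if the Taylor series at $w=0$ agree through total degree $k$. For measures, this means equality of moments through order $k$.

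### B.1 Fractional features

The pgf $a=1+w/2$ describes a feature with prevalence $1/2$ at one site. Let $a'=1+w'/2$ describe such a feature at a second site. A *list* is the pgf of $2k$ independent features with prevalences in $[p_*,1-p_*]$. Put
$$\phi_k=\Big(2\sum_{j=1}^k\frac{e^{\gamma j}}j\Big)^{-1}\ge c\,k\,e^{-\gamma k}.$$

**Lemma B.1 (Creation, transport and storage).** Let $k\ge1$.

(i) For $0\le\phi\le\phi_k$, there are lists $U,V$ at the first site with $U\equiv_ka^\phi V$.

(ii) For $0\le\phi<1$, there are lists $U,V$ on the two sites with $U\equiv_k(a'/a)^\phi V$.

(iii) For $0\le\phi\le1$, there is a pgf $R_\phi(z)\equiv_ka^{k-\phi}$ of degree at most $k$ with no zero in $\operatorname{Re}z>0$. Moreover, $R_0=a^k$ and $R_1=a^{k-1}$.

*Proof.* The degree-$k$ Taylor polynomial of $(1-u)^\phi$ is $E_\phi(u)=1-\sum_{j=1}^kc_ju^j$. Here $0\le c_j\le\phi/j$ and $\sum_jc_j\le1$, with strict inequality in the latter if $\phi<1$.

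For (iii), set $R_\phi(z)=a^kE_\phi\{(z-1)/(z+1)\}$. This real polynomial equals one at $z=1$ and has no zero in $\operatorname{Re}z>0$. Its monic real irreducible factors have nonnegative coefficients, so it is a pgf. The remaining claims follow from $1-(z-1)/(z+1)=1/a$.

Next let $\phi<1$ and $t=(\zeta+\zeta^{-1})/2$. Suppose that either $|\zeta|=1$, or $\zeta=-e^\gamma$ and $\phi\le\phi_k$. The real polynomial $F(u)=E_\phi(\zeta u)E_\phi(u/\zeta)$ has no zero in the closed unit disc. Consider
$$\Pi(u)=F(u)+u^{4k}F(1/u).$$
The quotient $u^{4k}F(1/u)/F(u)$ is analytic in the disc, vanishes at zero, and has modulus one on the circle. Thus $\Pi$ has no zero inside the circle. It has none outside because it is palindromic. Since $\Pi(\pm1)=2F(\pm1)\ne0$, we can write
$$\Pi(u)=\prod_{i=1}^{2k}(1-2t_iu+u^2),\qquad t_i\in[-1,1].$$

Through degree $k$, this polynomial agrees with $(1-2tu+u^2)^\phi$. The expansion $\log(1-2tu+u^2)=-2\sum_{j\ge1}T_j(t)u^j/j$ gives $\sum_iT_j(t_i)=\phi T_j(t)$ for $1\le j\le k$. For two admissible values $t,t'$, we obtain
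$$\sum_if(t_i)-\sum_if(t_i')=\phi\{f(t)-f(t')\}\qquad(\deg f\le k).$$
Let $A_t$ be one plus a linear form in $w,w'$ whose coefficients are affine in $t$. A coefficient of total degree $j$ in $\log A_t$ is a polynomial in $t$ of degree at most $j$. Hence
$$\prod_iA_{t_i}\equiv_k(A_t/A_{t'})^\phi\prod_iA_{t_i'} .$$

For (i), take $A_t=1+\{1+(1-2p_*)t\}w/2$, with $t=0$ and $t'=-\cosh\gamma$. Then $A_t=a$ and $A_{t'}=1$. For (ii), take $A_t=\{(1-t)a+(1+t)a'\}/2$, with $t=1$ and $t'=-1$. In both cases, parameters in $[-1,1]$ describe features with admissible prevalence. ∎

### B.2 Perturbations of a multinomial background

We now use two sites. Put $\ell=(2+z_1+z_2)/4$, so that $\ell^N$ describes $N$ independent features of prevalence $1/2$. Call a real polynomial $G$ *$d$-tame* if its total degree is at most $d$ and $G=e^h$ on the polydisc $\|w\|_\infty\le1/4$, with $h$ analytic, $h(0)=0$ and $|h|\le d$. Let $\pi_G$ be the signed measure with generating polynomial $\ell^NG$, and let $\mu$ be its mean.

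**Lemma B.2 (Positivity and comparison).** There are absolute constants $\varepsilon,c_0\in(0,1/8)$ with the following property. Let $1\le k\le\varepsilon N$, let $G$ be $\varepsilon N$-tame, and put
$$\mathcal Y=\{y\in\mathbb Z^2:\|y-(N/4,N/4)\|_\infty\le c_0N\}.$$
Then $\|\mu-(N/4,N/4)\|_\infty\le c_0N/4$, and the following hold with absolute constants.

(i) $\sum_{y\notin\mathcal Y}|\pi_G(y)|\le e^{-cN}$.

(ii) $\pi_G(y)\ge cN^{-1}\exp(-C|y-\mu|^2/N)$ for $y\in\mathcal Y$.

(iii) If $G'$ is $\varepsilon N$-tame and $G'\equiv_kG$, then
$$\sum_{y\in\mathcal Y}\frac{\{\pi_{G'}(y)-\pi_G(y)\}^2}{\pi_G(y)}\le N^5(Ck/N)^k .$$

*Proof.* We choose a small $s_0$, set $c_0=s_0/100$, and then choose $\varepsilon$ small. In particular, $N\ge1/\varepsilon$ is large.

With $z=e^s$ coordinatewise, put $K(s)=N\log\ell(e^s)+h(e^s-1)$. By Cauchy's estimates, the first three derivatives of the second term are $O(\varepsilon N)$ for complex $\|s\|_\infty\le1/10$. This gives the claim about $\mu=\nabla K(0)$. The Hessian of $\log\ell(e^s)$ at zero has eigenvalues $1/8$ and $1/4$. For real $|s|,|\theta|\le s_0$, we therefore have $N/10\preceq\nabla^2K(s)\preceq N/2$ and
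$$K(s+i\theta)=K(s)+i\theta\cdot\nabla K(s)-\tfrac12\theta^\top\nabla^2K(s)\theta+O(N|\theta|^3). \tag{B.1}$$

For $\theta\in[-\pi,\pi]^2$ with $|\theta|\ge s_0$, compactness gives $|\ell(e^{s+i\theta})|\le e^{-c}\ell(e^s)$. Cauchy's estimates and the degree bound give $|G(e^{s+i\theta})|\le e^{C\varepsilon N}G(e^s)$. Together with (B.1), these show that
$$|(\ell^NG)(e^{s+i\theta})|\le e^{K(s)-cN|\theta|^2}\qquad(|s|\le s_0,\ \theta\in[-\pi,\pi]^2). \tag{B.2}$$
We use this bound in the inversion formula
$$\pi_G(y)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}(\ell^NG)(e^{s+i\theta})\,e^{-(s+i\theta)\cdot y}\,d\theta. \tag{B.3}$$

For $y\notin\mathcal Y$, take $s$ of small constant length in the direction of $y-\mu$. Then $|\pi_G(y)|\le e^{K(s)-s\cdot y}\le e^{-cN}$. The support has $O(N^2)$ points, which proves (i).

For $y\in\mathcal Y$, the function $K(s)-s\cdot y$ vanishes at zero and is positive on $|s|=s_0$. It has an interior minimizer $s$, where $\nabla K(s)=y$. The Hessian bounds show that $I=s\cdot y-K(s)$ satisfies
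$$N|s|^2/20\le I\le25\,|y-\mu|^2/N .$$
By (B.1)–(B.3),
$$e^I\pi_G(y)=\frac1{2\pi\sqrt{\det\nabla^2K(s)}}+O(N^{-3/2})\ge\frac cN. \tag{B.4}$$
Here the error is bounded by $C\int N|\theta|^3e^{-cN|\theta|^2}d\theta$ and an exponentially small term. This proves (ii).

For (iii), write $G'=e^{h'}$. The Schwarz lemma gives
$$|h'-h|\le2\varepsilon N(4\|w\|_\infty)^{k+1}. \tag{B.5}$$
At $z=e^s$ this is at most $C\varepsilon N|s|^2\le I/4$. At $z=e^{s+i\theta}$ it implies
$$|G'-G|\le N\{C(|s|+|\theta|)\}^{k+1}(|G|+|G'|)$$
when $|\theta|\le s_0$. The same inequality is trivial when $|\theta|>s_0$, provided $C\ge1/s_0$.

Apply (B.2) and (B.3) to both polynomials at this $s$, and use $x^{k+1}e^{-cNx^2}\le(Ck/N)^{(k+1)/2}$. We obtain
$$|\pi_{G'}(y)-\pi_G(y)|\le2Ne^{-3I/4}\sup_\theta\,\{C(|s|+|\theta|)\}^{k+1}e^{-cN|\theta|^2}\le Ne^{-I/2}(Ck/N)^{(k+1)/2}.$$
Square, apply (B.4), and sum over the at most $N^2$ points of $\mathcal Y$. ∎

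### B.3 Exchange through a dependent background

**Lemma B.3 (Exchange).** There are absolute constants $\varepsilon_1\in(0,1)$ and $C_1$ with the following property. Let $g\equiv_kg'$ be pgfs of total degree at most $d$, with analytic logarithms bounded by $d$ on $\|w\|_\infty\le1/2$ and vanishing at zero. Suppose $2\le2k\le d\le\varepsilon_1N$.

(i) We have $H^2(\ell^Ng,\ell^Ng')\le N^5(Ck/N)^k$.

(ii) Suppose that $1\le r\le k$, or that
$$k<r\le2k\quad\text{and}\quad(N/k)^{k-r/2}\ge C_1^kN^3. \tag{B.6}$$
There are pgfs $W,W'$ such that $Wg'$ and $W'g$ have total degree at most $N$ and
$$Wg'\equiv_r\ell^N\equiv_rW'g .$$
If $r\le k$, then $W=W'$. Under (B.6), $H^2(W,W')\le C^kN^3(k/N)^{2k-r/2}$.

*Proof.* Take $\varepsilon_1\le\varepsilon/5$ sufficiently small. Part (i) follows from Lemma B.2(i) and (iii), since $e^{-cN}\le\{k/(cN)\}^k$. We prove (ii) in four steps.

*Step 1: formal division.* Let $G$ and $G'$ be the Taylor polynomials of total degree $5d$ of $1/g'$ and $1/g$, respectively. On $\|w\|_\infty\le1/4$, Cauchy's estimates give $|Gg'-1|\le e^{2d}2^{-5d}<1/2$, and likewise for $G'g$. Hence $G$ and $G'$ are $5d$-tame, and $G\equiv_kG'$. The signed measures $\pi_G$ and $\pi_{G'}$ have the moments required of $W$ and $W'$. It suffices to replace them by probability measures on $\mathcal Y$, because $N/2+2c_0N+d\le N$.

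*Step 2: interpolation.* For a polynomial $f$, let $\|f\|$ be its maximum modulus over complex $\|y\|_\infty\le2N$. Let $y^0$ be a lattice point nearest to $\mu$. For an integer $1\le\Delta\le N/r$, Newton's formula for polynomials of total degree at most $r$ is
$$f=\sum_{|j|\le r}(\nabla_\Delta^jf)(y^0)\,B_j,\qquad B_j(y)=\binom{(y_1-y_1^0)/\Delta}{j_1}\binom{(y_2-y_2^0)/\Delta}{j_2}.$$
Here $\nabla_\Delta^j$ is a forward difference with step $\Delta$. A signed measure $\nu$ therefore has the same moments through order $r$ as a signed measure $\mathcal I_\Delta\nu$ on the nodes $y^0+\Delta j$, $|j|\le r$. Moreover,
$$\|\mathcal I_\Delta\nu\|_1\le2^r\sum_{|j|\le r}|\nu(B_j)|,\qquad\sum_{|j|\le r}\|B_j\|\le\sum_{l\le r}\frac{(8N/\Delta)^l}{l!}\le\Big(\frac{8eN}{r\Delta}\Big)^r. \tag{B.7}$$

*Step 3: a positive measure with a uniform floor.* Take $\Delta=\lfloor\sqrt{N/r}\rfloor$. The nodes lie in $\mathcal Y$, and each has $\pi_G$-mass at least $cN^{-1}e^{-Cr}$ by Lemma B.2(ii). For a large absolute constant $C_2$, put
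$$\omega=N^{-3}\Big(\frac r{C_2N}\Big)^{r/2},\qquad\nu=\omega\mathbf 1_{\mathcal Y}-\pi_G\mathbf 1_{\mathcal Y^c},\qquad W=\pi_G+\nu-\mathcal I_\Delta\nu .$$
By (B.7) and Lemma B.2(i),
$$\|\mathcal I_\Delta\nu\|_1\le(CN/r)^{r/2}(\omega N^2+e^{-cN}).$$
This is less than the $\pi_G$-mass of every node when $C_2$ is large and $\varepsilon_1$ is small. Thus $W$ vanishes outside $\mathcal Y$ and is at least $\omega$ on $\mathcal Y$. It has the moments of $\pi_G$ through order $r$, including total mass one. If $r\le k$, set $W'=W$.

*Step 4: the remaining moments.* Suppose (B.6) holds, and now let $\nu=\pi_{G'}-\pi_G$. On $\|w\|_\infty\le r/N$, we have $|\ell^N|\le e^r$ and, by the Schwarz lemma, $|h|,|h'|\le r$. By (B.5), $|\ell^N(G'-G)|\le(Ck/N)^k$ there. The coefficient of $w^j$ in this polynomial is the $\nu$-integral of $\binom{y_1}{j_1}\binom{y_2}{j_2}$. That integral therefore has modulus at most $(Ck/N)^k(N/r)^{|j|}$.

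For $f$ of degree at most $r$ and $|j|\le r$, Cauchy's estimates give
$$|\nabla_1^jf(0)|\le\sup_{[0,r]^2}|\partial^jf|\le(r/N)^{|j|}\|f\| .$$
Newton's formula at the origin now yields $|\nu(f)|\le(r+1)^2(Ck/N)^k\|f\|$.

Take $\Delta=\lfloor c_0N/(2r)\rfloor$. The nodes again lie in $\mathcal Y$, and (B.7) gives $\|\mathcal I_\Delta\nu\|_1\le(Ck/N)^k$. By (B.6), this is at most $\omega$ when $C_1$ is large. Hence $W'=W+\mathcal I_\Delta\nu$ is a probability measure with the required moments, and
$$H^2(W,W')\le\|\mathcal I_\Delta\nu\|_1^2/\omega\le C^kN^3(k/N)^{2k-r/2}.\qquad∎$$

### B.4 Proof of Proposition 4.2

*Sites.* Put
$$N=\lfloor M/8\rfloor,\qquad q=\Big\lfloor\frac{\varepsilon_1N}{6k}\Big\rfloor,\qquad d=6kq,\qquad J=\Big\lceil\frac1{q\phi_k}\Big\rceil .$$
For large $C_0$, we have $q\ge1$ and $J\le\lceil Ce^{\gamma k}/M\rceil\le\lceil n/(64M)\rceil$. By (2.1), $J+1\le\{L/(4\sigma)\}^2$. A grid of spacing $\sigma$ in $[0,L/4]\times[3L/4,L]$ therefore contains a path of distinct adjacent sites $v_0,\dots,v_J$. Write
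$$a_i=(1+z_i)/2,\qquad \ell_i=(a_{i-1}+a_i)/2,\qquad S_i=R_{i/J}(z_i).$$

*Blocks.* For $1\le i\le J$, take $q$ pairs of lists from Lemma B.1(i) at $v_i$, with $\phi=1/(qJ)$. Add one pair from Lemma B.1(ii) on $v_{i-1},v_i$, with $\phi=(i-1)/J$. Their products $U_i,V_i$ satisfy
$$U_i\equiv_ka_i^{i/J}a_{i-1}^{-(i-1)/J}\,V_i .$$
Consequently,
$$g_i:=V_iS_{i-1}a_i^k\ \equiv_k\ U_ia_{i-1}^kS_i=:g_i' .$$

Both are pgfs with at most $2k(q+2)\le d$ affine factors, each normalized to equal one at $w=0$. Each factor differs from one by at most $1/2$ on $\|w\|_\infty\le1/2$. For the possibly complex factors of $S_i$, this follows from the location of its zeros. Lemma B.3 therefore applies to $g_i,g_i'$ and $\ell_i$.

*The independent pair.* Define
$$P^\circ=\prod_{i=0}^Ja_i^k\prod_{i=1}^JV_i\ell_i^N,\qquad Q^\circ=a_J^{-1}\prod_{i=0}^Ja_i^k\prod_{i=1}^JU_i\ell_i^N .$$
After canceling $a_J^{-1}$, each affine factor is an independent feature. Give the features in $a_i,U_i,V_i,\ell_i$ the template location $v_i$. They move by at most $\sigma$.

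Each site carries at most $N+d\le2N$ template points. A square of side $\sigma$ contains at most four sites, so the crowding is at most $M$. The total number of features is at most $2N(J+1)\le n$. The two template cardinalities differ by one, and every site has $\delta\ge L/4$. Their bottleneck distance is therefore at least $L/4$.

For $0\le j\le J$, consider the pgf
$$F_j=S_j\prod_{\substack{0\le i\le J\\ i\ne j}}a_i^k\ \prod_{1\le i\le j}U_i\prod_{j<i\le J}V_i\ \prod_{i=1}^J\ell_i^N .$$
Then $F_0=P^\circ$ and $F_J=Q^\circ$. Passing from $F_{j-1}$ to $F_j$ replaces $\ell_j^Ng_j$ by $\ell_j^Ng_j'$ and leaves a common pgf unchanged. Thus $P^\circ\equiv_kQ^\circ$, which proves the moment assertion. Lemma B.3(i) and the triangle inequality give
$$H^2(P^\circ,Q^\circ)\le J^2N^5(Ck/N)^k\le n^C(k/M)^k .$$
This proves the proposition for $r>2k$. It also covers $k<r\le2k$ when (B.6) fails, since then $(N/k)^{k-r/2}\le n^C$.

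*The dependent pair.* In the remaining cases, take $W_i,W_i'$ from Lemma B.3(ii). Replace the background $\ell_i^N$ by $W_ig_i'$ in $P^\circ$ and by $W_i'g_i$ in $Q^\circ$. Call the resulting laws $P$ and $Q$.

Each replacement is realized by the same $N$ template features. Draw counts $(Y_1,Y_2)$ from the new pgf, for which $Y_1+Y_2\le N$. Assign the features uniformly at random, with $Y_1$ at $v_{i-1}$, $Y_2$ at $v_i$, and the rest absent. A specified pattern on $j_0+j_1+j_2\le r$ features has probability
$$\frac{\mathbb E\big[(N-Y_1-Y_2)_{j_0}(Y_1)_{j_1}(Y_2)_{j_2}\big]}{(N)_{j_0+j_1+j_2}},$$
where $(x)_j$ is a falling factorial. This involves only moments through order $r$, so it equals its value under $\ell_i^N$.

Generate different backgrounds independently of each other and of the remaining features. The marks are then $r$-wise independent with unchanged marginals. Thus $P,Q\in\mathfrak M_r$, with the same templates as before.

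Since $S_0=a_0^k$ and $S_J=a_J^{k-1}$, the products telescope to the exact identity
$$\prod_{i=1}^JV_ig_i'=a_J^{-1}\prod_{i=1}^JU_ig_i .$$
Hence $P=Z\prod_iW_i$ and $Q=Z\prod_iW_i'$ for a common pgf $Z$. If $r\le k$, then $P=Q$. Under (B.6),
$$H^2(P,Q)\le J^2C^kN^3(k/N)^{2k-r/2}\le n^C(k/M)^{2k-r/2}.\qquad∎$$

## C Proofs for Section 3

*Proof of Theorem 3.1.* Part (i) is Proposition 4.2 with $k=r$. Part (ii) follows from Proposition 4.1. ∎

*Proof of Theorem 3.2.* For the upper bound, define the pseudometric
$$d_{\rm loc}(P,Q)=\max_{A\text{ local}}\ \max_{0\le y\le n}\big|\sqrt{P_A(y)}-\sqrt{Q_A(y)}\big| .$$
By Proposition 4.1, template distance at least $4\sigma$ implies $d_{\rm loc}(P,Q)\ge t_0$, where $t_0^2=n^{-C}\Lambda^{-e(r)}$.

Bernoulli relative entropy dominates squared Hellinger distance. Chernoff's bound therefore gives $\Pr(|\sqrt{\widehat p}-\sqrt p|\ge t)\le2e^{-mt^2}$ for an empirical frequency $\widehat p$ from $m$ observations. Only $135n$ local sets can have nonzero counts under $P$. The empirical law $\widehat P$ thus satisfies
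$$\Pr\{d_{\rm loc}(\widehat P,P)\ge t_0/4\}\le270\,n(n+1)\,e^{-mt_0^2/16}.$$
This is at most $\min\{\alpha,\beta\}/2$ once $m\ge Ct_0^{-2}\log n$. The test that rejects when $d_{\rm loc}(\widehat P,\widehat Q)\ge t_0/2$ has the required level and power.

To estimate the template, choose any $\widetilde P\in\mathfrak M_r$ with $d_{\rm loc}(\widetilde P,\widehat P)<t_0/2$ and return its template. Return the empty diagram if there is none. With probability at least $1-\alpha$, such a population exists and $d_{\rm loc}(\widetilde P,P)<t_0$. Its template is then at distance less than $4\sigma$ from $D_P^\star$.

For the lower bound, set $k=\lfloor\kappa-C_0\rfloor$. If $k<1$ or $k>M/C_0$, then $\Lambda\le C$ and $\Lambda^{e(r)}\le n^C$, so $m^*\ge1$ suffices. Otherwise take $P,Q$ from Proposition 4.2. We have $M/k\ge c\Lambda$ and $\max\{k,2k-r/2\}\ge e(r)-C$. Hence $H^2(P,Q)\le n^C\Lambda^{-e(r)}$. Any test separating the null pair $(P,P)$ from the alternative pair $(P,Q)$ requires
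$$1-\alpha-\beta\le\operatorname{TV}(P^{\otimes m},Q^{\otimes m})\le\sqrt m\,H(P,Q).$$
This gives $m^*\ge n^{-C}\Lambda^{e(r)}$. ∎

*Proof of Corollary 3.1.* On the independent pair of Proposition 4.2, every additive embedding is a linear function of the site counts. Their joint moments agree through order $k$, which proves (i). The count in a local set is a sum of cell counts, so Proposition 4.1 proves (ii). ∎
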